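# The Worst-Case Gap of Deterministic Cooperative Policies in Graph-Structured MDPs Does Not Decay with the Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graph-structured Markov decision process, an $m$-hop cooperative policy picks the joint action that maximizes a sum of local $Q$-functions, each of radius $m/2$. Faizal, Ozdaglar and Wainwright (2026) state that, under a Dobrushin-type condition, the gap of the best such policy decays exponentially in $m$. We prove that in the worst case it does not decay at all. For every $m$ and $\varepsilon\in(0,1]$, there is an MDP with maximum degree four and influence at most $\varepsilon$ in which every deterministic $m$-hop cooperative policy, with a fixed tie-breaking order, loses $\Omega(\varepsilon^2)$ per agent from some initial state. The graph and the finite local state and action spaces depend on $m$ and $\varepsilon$. One-step lookahead loses $O(\varepsilon^2)$ per agent. Thus, for a fixed discount factor, the minimax value gap per agent is $\Theta(\varepsilon^2)$ for every $m\ge2$.

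## 1. Introduction

A graph-structured MDP describes $n$ agents whose local states evolve through interactions with their neighbors. The model is compact, but an optimal policy is a function on an exponentially large space. It is therefore important to identify small policy classes that contain good policies.

A particularly expressive class uses local functions but selects actions globally. Each agent stores a $Q$-function of its neighborhood, and the team plays a maximizer of the sum. Faizal et al. (2026) call these *cooperative policies*.

Lower bounds for this class are delicate, because the maximization can carry information across the whole graph. A policy can even give up the rewards of a sparse set of agents and use their actions as messages. As the radius grows, that set can be made sparser. So it is not enough to show that optimal actions depend on distant states, or that $Q^*$ is far from every sum of local functions. This raises the following question:

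> On bounded-degree graphs with weak interactions, does a large enough radius guarantee a cooperative policy with small loss per agent?

We show that the answer is no when the sizes of the local spaces are unrestricted, as they are in the guarantee of Faizal et al.

**Our contributions.** All results concern deterministic policies and sup-norm gaps.

1. For every radius $m$ and influence level $\varepsilon$, Theorem 1 gives an MDP of maximum degree four in which every cooperative policy with a fixed tie-breaking order has value gap $\Omega(\gamma^2\varepsilon^2n)$. A variant has $Q$-function gap $\Omega(\gamma^3\varepsilon^3n)$. The influence matrix has spectral radius zero. Hence the multi-agent theorem of Faizal et al. fails, and no slower rate of decay in $m$ repairs it.

2. Proposition 1 shows that one-step lookahead, a 2-hop cooperative policy, matches the value lower bound up to a factor depending only on $\gamma$.

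3. The graphs in Theorem 1 come from Ramsey's theorem and are very large. For local $Q$-functions of any prescribed finite precision, with worst-case tie-breaking, Theorem 2 gives the same bounds with $O(2^m/\varepsilon^2)$ agents.

## 2. Related Work

Maximizing a sum of local $Q$-functions is the coordination-graph method of Guestrin et al. (2001). Qu et al. (2022) prove decay of the $Q$-functions of local policies, and Chakraborty et al. (2026) give policy-dependent spectral conditions for value locality. Zhang et al. (2023) obtain a polynomially decaying gap to an entropy-regularized optimum. Our results concern the unregularized optimum.

Among negative results, Allender et al. (2002) rule out succinct value functions for general factored MDPs under a complexity assumption. Shihab (2026) bounds the number of communication rounds needed to compute $V^*$. Hutchcroft et al. (2026) prove a constant loss per agent in a coordination game on non-amenable graphs, for agents who communicate only locally. These results do not bound the gap of a cooperative policy under weak coupling. For example, global maximization solves that coordination game exactly. We know of no earlier lower bound for this class that remains linear in $n$ at every radius.

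Our proofs draw on several known ideas. Impagliazzo and Williams (2010) found large monochromatic rectangles in two-party $\mathsf P^{\mathsf{NP}}$ protocols, and Papakonstantinou et al. (2014) showed that Gap-Hamming is hard for such protocols. Lemma 3 is a multi-party, real-valued result of this kind for players whose views overlap. Its proof uses an exchange argument familiar from optimal transport, and gluing of marginals as in Vorob'ev (1962). Our graph is built from the interlacing graphs of Kalton (2007), and Lemma 4 is a finite form of his concentration phenomenon. We reduce degrees by the expander replacement of Papadimitriou and Yannakakis (1991).

## 3. Setup

Let $\mathcal G$ be a graph on $[n]$, and let $\mathbb N_i^k$ be the ball of radius $k$ around $i$. Agent $i$ has finite state and action spaces $\mathcal S_i$ and $\mathcal A_i$, with products $\mathcal S$ and $\mathcal A$. Rewards and transitions have the form
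$$R(s,a)=\sum_iR_i(s_i,a_i),\qquad \mathbb P(s'\mid s,a)=\prod_i\mathbb P_i\big(s_i'\mid (s,a)_{\mathbb N_i^1}\big).$$
A policy is a map $\pi:\mathcal S\to\mathcal A$. We write $V^\pi,Q^\pi,V^*,Q^*$ for the usual value functions with discount $\gamma\in(0,1)$.

The *influence matrix* $\mathbf C$ has as entry $\mathbf C_{ij}$ the largest total variation change in $\mathbb P_i$ caused by changing $(s_j,a_j)$. For $\varepsilon\in(0,1]$, we call the MDP *$\varepsilon$-coupled* if:

- $\mathcal G$ has maximum degree at most four;
- $\max R_i-\min R_i\le1$ for each $i$;
- every row sum and column sum of $\mathbf C$ is at most $\varepsilon$.

An *$m$-hop sum* is a function
$$\tilde Q(s,a)=\sum_{i=1}^n\tilde Q_i\big((s,a)_{\mathbb N_i^{m/2}}\big) \tag{1}$$
with arbitrary real-valued terms. An *$m$-hop cooperative policy* maximizes such a sum over $a$, breaking ties by a fixed, arbitrary ordering of $\mathcal A$.

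Some convention on ties is necessary, since otherwise $\tilde Q=0$ would represent every policy. The argument of Faizal et al. asserts its bound for every greedy policy of the sum it constructs, so it covers our convention.

## 4. Main Results

Section 4.1 states the lower bound, and Section 4.2 gives the matching upper bound. Section 4.3 treats smaller graphs.

### 4.1. A lower bound at every radius

**Theorem 1.** *There is a universal constant $c>0$ such that the following hold for every $m\ge1$, $\gamma\in(0,1)$ and $\varepsilon\in(0,1]$.*

*(a) There is an $\varepsilon$-coupled MDP with $\mathbf C^4=0$ in which every $m$-hop cooperative policy satisfies*
$$\|V^*-V^\pi\|_\infty\ge c\gamma^2\varepsilon^2n. \tag{2a}$$

*(b) There is an $\varepsilon$-coupled MDP with $\mathbf C^4=0$ in which every $m$-hop cooperative policy satisfies*
$$\|Q^*-Q^\pi\|_\infty\ge c\gamma^3\varepsilon^3n. \tag{2b}$$

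*Both statements remain true if each $\tilde Q_i$ may depend on the entire joint action.*

See Section A for the proof.

Theorem 2 of Faizal et al. assumes only that $\sqrt\gamma\,\rho(\mathbf C)<1$, and its bound contains the matrix factor $\mathbf C^{m/4-2}$. For the MDP in part (b) with $m=24$, that bound is zero, contradicting (2b).

The step that fails is their Lemma 6, which bounds a mixed difference of $\max_\theta f_\theta$ by those of the functions $f_\theta$. Take $f_\theta(x,y)=\theta(x+y)$ with $\theta,x,y\in\{\pm1\}$. Each $f_\theta$ has mixed difference $0$, whereas $|x+y|$ has mixed difference $4$. Their single-agent theorem does not use this lemma.

**Proof sketch:** The state contains many pairs of long strings $(x_t,y_t)$, with the two strings of each pair stored far apart. The agents holding $x_t$ bet on the sign of $\langle x_t,y_t\rangle$. The dynamics then sample a coordinate, and a second round of actions settles the bet. Naming a coordinate takes few bits, so a joint action is far too short to encode a string.

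The difficulty is to make a constant fraction of the bets fail *at the same state*, since each bet may fail only rarely. We build a bounded-degree graph with two properties. First, it is well connected enough that cheating on the settlement gains little. Second, the strings can be assigned intervals so that those visible in any one ball share a point, while $x_t$ and $y_t$ have disjoint intervals. Sweeping along the line, we then set the signs of all the inner products without changing the chosen action.

### 4.2. The minimax gap

Let $V_1(s)=\sum_i\max_{a_i}R_i(s_i,a_i)$. The one-step lookahead function $R+\gamma\mathbb PV_1$ is a 2-hop sum.

**Proposition 1.** *In an $\varepsilon$-coupled MDP, every policy that is greedy for $R+\gamma\mathbb PV_1$ satisfies*
$$\|V^*-V^\pi\|_\infty\le\frac{\gamma^2\varepsilon^2n}{(1-\gamma)(1-\gamma\varepsilon)}.$$

See Section C for the proof, which is a standard Dobrushin estimate. Together with Theorem 1(a), it gives the following.

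**Corollary 1.** *For every $m\ge2$,*
$$c\gamma^2\varepsilon^2\;\le\;\sup_{\text{MDP}}\ \inf_{\pi}\ \frac{\|V^*-V^\pi\|_\infty}{n}\;\le\;\frac{\gamma^2\varepsilon^2}{(1-\gamma)(1-\gamma\varepsilon)},$$
*where the supremum is over $\varepsilon$-coupled MDPs and the infimum is over $m$-hop cooperative policies.*

### 4.3. Finite precision on smaller graphs

Call the sum (1) *$B$-valued* if each term takes at most $B$ distinct values. For example, $B=2^{64}$ covers all tables of double-precision numbers.

**Theorem 2.** *For every $m,B\ge1$, $\gamma\in(0,1)$ and $\varepsilon\in(0,1]$, there is an $\varepsilon$-coupled MDP with $\mathbf C^4=0$ and $n\le2^{m+9}/\varepsilon^2$ in which every $B$-valued $m$-hop sum has a greedy policy satisfying (2a). The same statement holds with (2b) in place of (2a).*

See Section B for the proof. The local spaces here depend on $B$, and the greedy policy may break ties differently in different states. The underlying network is an expander, and for fixed $\varepsilon$ the gap persists at a radius of order $\log n$.

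## 5. The Hard Instance

**Expanders.** There is a universal $h\in(0,1]$ with the following property. For every $k\ge1$, some graph on $k$ vertices has maximum degree at most three and at least $h|S|$ edges leaving each set $S$ with $|S|\le k/2$. For large even $k$, take a random cubic graph (Bollobás, 1988). For large odd $k$, subdivide one edge, and for small $k$, take a path.

For a labeling $b$ of the vertices of a graph, let $\mathrm{cut}(b)$ count the edges whose ends have different labels. In an expander, summing the expansion bound over all label classes but a largest one gives
$$\#\{\text{vertices outside a largest class}\}\le(2/h)\,\mathrm{cut}(b). \tag{3}$$

**Networks.** Fix $K=5/h$ and $\eta=1/512$. An *$(r,T)$-network* is a graph on $4rT$ *sites*, together with disjoint sets of sites $\mathcal L_1,\mathcal R_1,\dots,\mathcal L_T,\mathcal R_T$, each of size $r$. Their members are the left and right *terminals*. Terminals have degree at most three, and other sites have degree at most four.

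The network is *sound* if, for every labeling $b$, there is a set $D$ of sites such that
$$|D|\le K\,\mathrm{cut}(b)+\eta T,\quad\text{and } b \text{ is constant on }(\mathcal L_t\cup\mathcal R_t)\setminus D\text{ for each }t. \tag{4}$$

**Agents.** Fix a sound network and an integer $N$. Put $p=\varepsilon/4$ and $\lambda=\gamma p/K$. Place an *announcer* at each site, and subdivide each edge by an *auditor*. Attach a *holder* to each terminal's announcer, and a *source* to each holder. The resulting graph $\mathcal G$ has maximum degree at most four and $n\le16rT$ agents.

**Actions.** A left holder chooses a bet $\sigma\in\{\pm1\}$. An announcer chooses a list of $T$ entries. Entry $t$ is either empty or a *claim*
$$(u,v,i,\beta)\in\mathcal L_t\times\mathcal R_t\times[N]\times\{\pm1\}.$$
All other agents have a single action.

**Transitions.** Every agent has a blank state $\bot$, which is its next state except in the following cases.

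- Sources, holders and right announcers have states in $\{\pm1\}^N\cup\{\bot\}$. With probability $p$, a holder copies its source's state. With probability $p$, a right announcer copies its holder's state.
- If a left holder has state $x\ne\bot$ and bets $\sigma$, then with probability $p$ its announcer moves to $(i,\sigma x(i))$, with $i$ uniform in $[N]$.
- If the two announcers next to an auditor play different lists, then with probability $p$ the auditor moves to state $1$.

**Rewards.** All rewards are zero except the following.

- An auditor in state $1$ earns $-1$.
- The announcer at $u\in\mathcal L_t$ earns $-\lambda$ if its entry $t$ is a claim $(u,v,i,\beta)$ naming it and its state is not $(i,\beta)$.
- The announcer at $v\in\mathcal R_t$ earns $\lambda$ if its entry $t$ is a claim $(u,v,i,\beta)$ naming it and its state is a string $y$ with $y(i)=\beta$.

Every transition law puts mass at least $1-p$ on $\bot$, so each entry of $\mathbf C$ is at most $p$. Each row and column has at most four nonzero entries, so the MDP is $\varepsilon$-coupled. Influence flows only along source → holder → announcer → auditor, so $\mathbf C^4=0$.

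## 6. Discussion

Under weak coupling and bounded degree alone, cooperative policies of any fixed radius improve on the worst-case guarantee of one-step lookahead by at most a factor depending on $\gamma$. A guarantee that vanishes with the radius needs further hypotheses or a different policy class.

Our lower bounds use worst-case initial states, deterministic policies and local spaces that grow with $m$. We do not know whether they hold for local spaces of bounded size, and they do not cover randomized policies. It is also open whether the precision and tie-breaking restrictions of Theorem 2 can be removed on expanders. Finally, for the $Q$-function gap, our bounds leave the order between $\varepsilon^3$ and $\varepsilon^2$.

## A. Proof of Theorem 1

Let $\xi=(x_1,y_1,\dots,x_T,y_T)$ consist of $2T$ *inputs* in $\{\pm1\}^N$. Assign $x_t$ to each terminal in $\mathcal L_t$ and $y_t$ to each terminal in $\mathcal R_t$. For a set $O$ of terminals, let $s(\xi,O)$ be the state in which the holders at $O$ contain their inputs and all other agents are blank.

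Call $\xi^+,\xi^-$ an *opposed pair* if
$$\theta\,\langle x_t^\theta,y_t^\theta\rangle\ge N/4\qquad\text{for all }t\in[T]\text{ and }\theta\in\{\pm1\}. \tag{5}$$
A policy is *fooled* if, for some opposed pair, $\pi(s(\xi^+,O))=\pi(s(\xi^-,O))$ for every $O$.

The proof rests on three lemmas, proved in Sections A.1–A.3.

**Lemma 1 (Fooled policies lose).** *Let $q\in\{1,p\}$ and $r=\lceil1/(4pq)\rceil$. Build the MDP of Section 5 on a sound $(r,T)$-network. Every fooled policy satisfies (2a) if $q=1$, and (2b) if $q=p$.*

An *interval assignment* gives each of the $2T$ input variables a closed real interval, with the interval of $x_t$ strictly to the left of that of $y_t$. A *window* is a set of inputs whose intervals share a point.

**Lemma 2 (Interval networks).** *For all $m,r\ge1$, there are an integer $T$, a sound $(r,T)$-network and an interval assignment with the following property. If two terminals are within distance $m$, then the intervals of their inputs intersect.*

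**Lemma 3 (One maximizer, opposite signs).** *For every $T$ there is $\kappa>0$ such that the following holds for every interval assignment and every $N$. Let $J$ be a finite set with $\ln|J|\le\kappa N$. Let $F(\xi,j)$ be a sum of terms, each depending only on $j\in J$ and on the inputs in one window. If $F(\xi,\cdot)$ has a unique maximizer $j(\xi)$ for every $\xi$, then $j(\xi^+)=j(\xi^-)$ for some opposed pair.*

**Completing the proof:** Choose $r$ as in Lemma 1 and take the network of Lemma 2. Neither depends on $N$. Let $\pi$ be a cooperative policy with sum $\tilde Q$. Since the spaces are finite, adding a small function of $a$ alone to $\tilde Q_1$ makes $\pi(s)$ the unique maximizer at every $s$.

Let $J$ be the set of tuples $j=(a^O)_O$ containing one joint action for each set of terminals. Define
$$F_i(\xi,j)=\sum_O\tilde Q_i\big(s(\xi,O),a^O\big),\qquad F=\sum_{i=1}^nF_i. \tag{6}$$
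The unique maximizer of $F(\xi,\cdot)$ is $(\pi(s(\xi,O)))_O$.

The holders in $\mathbb N_i^{m/2}$ belong to terminals at pairwise network distance at most $m$. Their intervals intersect pairwise, and therefore share a point. Thus $F_i$ depends on $\xi$ only through one window. Moreover,
$$|J|=\Big(2^{rT}(2r^2N+1)^{4rT^2}\Big)^{2^{2rT}} \tag{7}$$
is polynomial in $N$. Fix $N$ so large that $\ln|J|\le\kappa N$; this choice does not depend on $\pi$. Lemma 3 shows that $\pi$ is fooled, and Lemma 1 gives the bound. We never used locality in the actions, which proves the final assertion of the theorem. ∎

### A.1. Proof of Lemma 1

Let $g,w,z$ be the vectors of source, holder and announcer states, and let $e$ count the auditors in state $1$. Write a joint action as $(\sigma,b)$, where $\sigma$ collects the bets and $b$ the lists. Define
$$\Phi(z,b)=\sum_{\text{sites }u}R_u(z_u,b_u)-\gamma p\,\mathrm{cut}(b),\qquad W(z)=\max_b\Phi(z,b).$$

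**Value of the announcements.** Call $t$ *matched* if some $u\in\mathcal L_t$ has state $(i,\beta)$ and some $v\in\mathcal R_t$ has a state $y$ with $y(i)=\beta$. Let $\mathrm{mat}(z)$ count the matched indices. We claim that
$$\lambda\,\mathrm{mat}(z)\le W(z)\le\lambda\big(\mathrm{mat}(z)+\eta T\big). \tag{8}$$

For the lower bound, let all announcers play the same list, with a true claim for each matched index and all other entries empty.

For the upper bound, fix $b$ and take $D$ from (4). The sites in $(\mathcal L_t\cup\mathcal R_t)\setminus D$ play the same list, so at most one of them earns $\lambda$. If this happens for an unmatched $t$, then the left terminal named in the claim either pays $\lambda$ or lies in $D$. Each right terminal in $D$ earns at most $\lambda$, and left terminals never earn a positive amount. The announcers therefore earn at most $\lambda(\mathrm{mat}(z)+|D|)$ in total. Now (4) and $\lambda K=\gamma p$ give (8).

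**Regret of the bets.** Let $U(w,\sigma)=\mathbb E[W(z')\mid w,\sigma]$. Substitution in the Bellman equation verifies that
$$Q^*(s,a)=-e+\Phi(z,b)+\gamma U(w,\sigma)+\Psi(g),$$
where $\Psi$ solves $\Psi(g)=\gamma^2\,\mathbb E[\max_\sigma U(w',\sigma)\mid g]+\gamma\Psi(\bot,\dots,\bot)$. Since $V^\pi(s)\le Q^*(s,\pi(s))$, the bets $\sigma$ that $\pi$ plays at $s$ satisfy
$$V^*(s)-V^\pi(s)\ge\gamma\Big(\max_{\sigma'}U(w,\sigma')-U(w,\sigma)\Big). \tag{9}$$

**Averaging over the opposed pair.** Let $O$ contain each terminal independently with probability $q$. A terminal in $O$ *fires* if its announcer becomes non-blank at the next step. Overall, terminals fire independently with probability $pq$, whatever the inputs and bets.

Condition on $O$ and on the firing set, and put $c_t=\langle x_t,y_t\rangle/N$. If no terminal of $\mathcal R_t$ fires, then $t$ is unmatched. Otherwise it is matched with probability
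$$1-\prod_{u\in\mathcal L_t\text{ firing}}\frac{1-\sigma_uc_t}{2}.$$
Under $\xi^\theta$, this is maximized by betting $\theta$ everywhere.

Suppose that exactly one terminal $u\in\mathcal L_t$ and exactly one terminal of $\mathcal R_t$ fire. The policy makes the same bet $\sigma_u$ under $\xi^+$ and $\xi^-$. For $\theta=-\sigma_u$, its matching probability falls short of the maximum by $|c_t|\ge1/4$.

We have $1/4\le rpq\le1/2$. The event just considered therefore has probability at least $(rpq(1-rpq))^2\ge1/32$. Combining (8) and (9),
$$\sum_{\theta=\pm1}\mathbb E_O\big[(V^*-V^\pi)(s(\xi^\theta,O))\big]\ge\gamma\lambda T\Big(\frac1{128}-2\eta\Big)=\frac{\gamma\lambda T}{256}.$$
Since $T\ge n/(16r)\ge pqn/8$, one of the signs satisfies
$$\mathbb E_O\big[(V^*-V^\pi)(s(\xi^\theta,O))\big]\ge\frac{\gamma^2p^2q\,n}{4096K}. \tag{10}$$

For $q=1$, this gives (2a). For $q=p$, start with each source containing its input from $\xi^\theta$ and all other agents blank, and let all announcers play the same list. The next state has the law of $s(\xi^\theta,O)$. At this state-action pair, $Q^*-Q^\pi$ equals $\gamma$ times the left side of (10), which gives (2b). ∎

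### A.2. Proof of Lemma 2

For a set $\omega=\{\omega_1<\dots<\omega_{2\ell}\}$ of integers and $I\subseteq[2\ell]$, write $\omega_I=\{\omega_i:i\in I\}$. Let $\omega_{\rm left}$ and $\omega_{\rm right}$ be the first and last $\ell$ elements. Let $\omega_{\rm odd}$ and $\omega_{\rm even}$ be the elements in odd and even positions.

**Lemma 4 (Interlacing).** *For all $\ell\ge1$ and $\delta>0$, there is a list $\omega^1,\dots,\omega^T$ of $2\ell$-element sets of integers such that every function $f$ on $\ell$-element sets satisfies*
$$\#\{t:f(\omega^t_{\rm left})\ne f(\omega^t_{\rm right})\}\le\#\{t:f(\omega^t_{\rm odd})\ne f(\omega^t_{\rm even})\}+\delta T.$$

See Section A.4 for the proof. We apply it with $\ell=m+1$ and $\delta=\eta/r$.

**Construction.** Create a site $(t,k,o)$ for each $t\in[T]$, $k\in[r]$ and $o\in\{\text{left},\text{right},\text{odd},\text{even}\}$. Its *type* is the set $\omega^t_o$. The left and right sites with index $t$ form $\mathcal L_t$ and $\mathcal R_t$. Join the sites of each type by an expander from Section 5. Add a *link* between $(t,k,\text{odd})$ and $(t,k,\text{even})$ for every $t,k$. The required degree bounds hold.

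**Intervals.** Give $x_t$ the convex hull of $\omega^t_{\rm left}$, and give $y_t$ the convex hull of $\omega^t_{\rm right}$. For any real $\tau$, the number of elements of a site's type that are at most $\tau$ changes by at most one along an edge. If two types have disjoint hulls, this number differs by $\ell$ for some $\tau$. The corresponding sites are then at distance at least $\ell>m$.

**Soundness.** Fix a labeling $b$. Let $f$ send each type that occurs to a most frequent label among its sites, and define $f$ arbitrarily elsewhere. Let $D_0$ be the set of sites whose label differs from $f$ of their type. By (3), $|D_0|\le(2/h)\,\mathrm{cut}(b)$.

If $f(\omega^t_{\rm odd})\ne f(\omega^t_{\rm even})$, each of the $r$ links with index $t$ is cut or meets $D_0$. The links are vertex-disjoint. By Lemma 4, the set $E=\{t:f(\omega^t_{\rm left})\ne f(\omega^t_{\rm right})\}$ therefore satisfies
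$$r|E|\le\mathrm{cut}(b)+|D_0|+\eta T.$$
The set $D=D_0\cup\bigcup_{t\in E}\mathcal R_t$ has size at most $(4/h+1)\,\mathrm{cut}(b)+\eta T$ and satisfies (4). ∎

### A.3. Proof of Lemma 3

All entropies are in nats. We use the inequality of Marton (1986): a law $\nu$ on $\{\pm1\}^N$ can be coupled with the uniform law so that the expected Hamming distance is at most
$$\sqrt{N\,(N\ln2-H(\nu))/2}. \tag{11}$$

**Step 1: window marginals that force the maximizer.** Consider the laws of $\xi$ that are uniform on every window. They form a nonempty compact set. Let $P$ maximize $\mathbb E\max_jF(\xi,j)$ over this set. Choose $j_0$ with $\alpha:=P(j(\xi)=j_0)\ge1/|J|$, and let $P_0$ be $P$ conditioned on $j(\xi)=j_0$.

We claim that *every law $P'$ with the same window marginals as $P_0$ is supported on $\{j(\xi)=j_0\}$.* Indeed, $P+\alpha(P'-P_0)$ is a probability law with uniform window marginals. Optimality of $P$ gives the inequality in
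$$\mathbb E_{P'}\max_jF(\xi,j)\le\mathbb E_{P_0}\max_jF(\xi,j)=\mathbb E_{P_0}F(\xi,j_0)=\mathbb E_{P'}F(\xi,j_0).$$
The last equality holds because $F(\cdot,j_0)$ is a sum of window functions. So $j_0$ is a maximizer $P'$-almost surely, and uniqueness proves the claim.

It remains to construct, for each $\theta\in\{\pm1\}$, such a law $P'$ under which every $y_t$ is close to $\theta x_t$.

**Step 2: the sweep.** List the inputs as $\zeta_1,\dots,\zeta_{2T}$ in nondecreasing order of left endpoint. Renumber the pairs so that $y_1,\dots,y_T$ appear in this order. Let $S_k$ be the set of inputs preceding $\zeta_k$ whose intervals contain the left endpoint of $\zeta_k$. Then:

- each $S_k\cup\{\zeta_k\}$ is a window;
- every window is contained in one of these sets;
- $S_k\subseteq S_{k-1}\cup\{\zeta_{k-1}\}$.

Generate the inputs in order as follows.

If $\zeta_k=x_t$, draw it from $P_0(\cdot\mid S_k)$, conditionally independently of the other earlier inputs.

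If $\zeta_k=y_t$, then $x_t$ has already been drawn and $x_t\notin S_k$. For each value of $S_k$, couple the conditional law of $\theta x_t$ in our construction with $P_0(y_t\in\cdot\mid S_k)$ so as to minimize expected Hamming distance. Draw $y_t$ from this coupling, given $S_k$ and $x_t$.

In both cases, $\zeta_k$ given $S_k$ has the same conditional law as under $P_0$. By induction and the third property above, $S_k\cup\{\zeta_k\}$ has the same joint law as under $P_0$. The resulting law $P'$ thus has the required window marginals.

**Step 3: entropy bounds.** All quantities now refer to $P'$. Let $\delta_t$ be the expected Hamming distance between $y_t$ and $\theta x_t$, divided by $N$.

Since $P_0\le|J|\,P$, each window marginal is at most $e^{\kappa N}$ times the uniform law. Hence
$$H(\zeta_k\mid S_k)\ge N\ln2-\kappa N. \tag{12}$$

Fix $k$ with $\zeta_k=y_t$. Let $X$ consist of the $x$-inputs drawn before $y_t$, other than $x_t$, and let $Y=(y_1,\dots,y_{t-1})$. For an $x$-input, (12) holds even when we condition on all earlier inputs. The chain rule gives $H(x_t,X)\ge(|X|+1)(N\ln2-\kappa N)$, and so
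$$H(x_t\mid X)\ge N\ln2-T\kappa N.$$

The set $X$ includes $x_1,\dots,x_{t-1}$. With $h_2$ the binary entropy function, it follows that
$$H(Y\mid X)\le\sum_{u<t}H(y_u\mid x_u)\le N\sum_{u<t}h_2(\delta_u).$$
Since $S_k\subseteq X\cup Y$,
$$H(x_t\mid S_k)\ge H(x_t\mid X)-H(Y\mid X)\ge N\ln2-N\Big(T\kappa+\sum_{u<t}h_2(\delta_u)\Big). \tag{13}$$

For each value of $S_k$, couple both conditional laws to the uniform law using (11). The triangle inequality, Jensen's inequality, (12) and (13) give
$$\delta_t\le\sqrt{\frac\kappa2}+\sqrt{\frac12\Big(T\kappa+\sum_{u<t}h_2(\delta_u)\Big)}.$$
By induction on $t$, all the $\delta_t$ tend to zero with $\kappa$, at a rate depending only on $T$. Choose $\kappa$ so that $\sum_t\delta_t\le3/8$.

Some $\xi^\theta$ in the support of $P'$ then has all $T$ Hamming distances at most $3N/8$, which is (5). By Step 1, $j(\xi^+)=j(\xi^-)=j_0$. ∎

### A.4. Proof of Lemma 4

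We use Hilbert's inequality (Hardy et al., 1952): for finite real sequences $u,v$,
$$\Big|\sum_{a\ne b}\frac{u_av_b}{b-a}\Big|\le\pi\|u\|_2\|v\|_2.$$
Put $\alpha=\delta/\ell^2$, and choose $k$ with $\ln k\ge1+\pi/\alpha$.

Let $f$ be any *random* $\{\pm1\}$-valued function on the $\ell$-subsets of $[M]$. For $I\subseteq[2\ell]$ with $|I|=\ell$, define
$$\varphi_I(\omega)=\mathbb E\big[f(\omega_I)f(\omega_{[2\ell]\setminus I})\big].$$
Color each $2\ell$-subset $\omega$ by the vector $(\lfloor\varphi_I(\omega)/\alpha\rfloor)_I$. By Ramsey's theorem, if $M$ is large in terms of $\ell$ and $\delta$, there is a homogeneous set $Z$ of size $k+2\ell-2$. Thus there are numbers $\bar\varphi_I$ with $\varphi_I(\omega)\in[\bar\varphi_I,\bar\varphi_I+\alpha]$ for all $\omega\subseteq Z$.

**One swap.** Suppose $i\in I$ and $i+1\in[2\ell]\setminus I$, and let $I'$ be obtained by replacing $i$ with $i+1$. Fix the entries of $\omega$ in positions other than $i,i+1$ to be the $i-1$ smallest and $2\ell-i-1$ largest elements of $Z$. Call the remaining elements $\tau_1<\dots<\tau_k$.

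Let $X$ be the fixed entries with positions in $I$, and let $Y$ be the other fixed entries. Put $u_a=f(X\cup\{\tau_a\})$ and $v_b=f(Y\cup\{\tau_b\})$. For $a<b$ and $\omega=X\cup Y\cup\{\tau_a,\tau_b\}$,
$$\mathbb E[u_av_b-u_bv_a]=\varphi_I(\omega)-\varphi_{I'}(\omega),$$
which is within $\alpha$ of $\bar\varphi_I-\bar\varphi_{I'}$. Taking expectations in Hilbert's inequality gives
$$\big(|\bar\varphi_I-\bar\varphi_{I'}|-\alpha\big)\sum_{a<b}\frac1{b-a}\le\pi k.$$
The sum is at least $k(\ln k-1)$, so $|\bar\varphi_I-\bar\varphi_{I'}|\le2\alpha$.

**From separated to interlaced.** A sequence of $\ell(\ell-1)/2$ swaps turns $\{1,\dots,\ell\}$ into the set of odd positions. Hence $|\varphi_{\rm left}(\omega)-\varphi_{\rm odd}(\omega)|\le\ell^2\alpha=\delta$ for $\omega\subseteq Z$, and
$$\Pr[f(\omega_{\rm left})\ne f(\omega_{\rm right})]-\Pr[f(\omega_{\rm odd})\ne f(\omega_{\rm even})]\le\delta/2. \tag{14}$$

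So for every random $f$, some $\omega\subseteq[M]$ satisfies (14). By the minimax theorem, a single distribution on $\omega$ satisfies (14) for every deterministic sign function $f$. The game is finite with integer payoffs, so this distribution may be taken rational. It is then uniform on a list $\omega^1,\dots,\omega^T$, with repetitions allowed.

For a function with arbitrary values, assign independent uniform signs to its values and apply (14). Both disagreement counts are halved in expectation, which proves the lemma. ∎

## B. Proof of Theorem 2

Take $r$ as in Lemma 1 and $T=2^{m+2}$. Let the network be an expander from Section 5 on $4rT$ sites. By (3), it is sound for any choice of terminals. The number of agents satisfies $n\le16rT\le8T/p^2=2^{m+9}/\varepsilon^2$.

Choose the terminals successively. Let $\mathcal L_t$ be any $r$ unused sites. At most $3\cdot2^mr\le rT$ sites lie within distance $m$ of $\mathcal L_t$, and at most $2rT$ are used. So we can choose $\mathcal R_t$ among the unused sites at distance more than $m$ from $\mathcal L_t$.

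Given a $B$-valued sum, define $F$ by (6), without any tie-breaking perturbation. No $F_i$ depends on both $x_t$ and $y_t$. The vector $(F_1,\dots,F_n)$ takes at most $\Lambda=B^{n2^{2rT}}$ values, a number independent of $N$.

**Lemma 5.** *If $N$ is sufficiently large in terms of $r,T,B$, there are an opposed pair and a single $j\in J$ that maximizes both $F(\xi^+,\cdot)$ and $F(\xi^-,\cdot)$.*

Write this maximizer as $j=(a^O)_O$. By (6), the action $a^O$ is greedy at both $s(\xi^+,O)$ and $s(\xi^-,O)$. Different sets $O$ give different states, so some greedy policy makes all these choices. That policy is fooled, and Lemma 1 completes the proof. ∎

### B.1. Proof of Lemma 5

Let $\mu$ be the uniform law of $\xi$. Under $\nu_\theta$, let the coordinate pairs $(x_t(i),y_t(i))$ be independent, with uniform marginals and correlation $\theta/2$.

Consider one pair of strings, and a rectangle $X\times Y$ of uniform measure $u$. Its measure under correlation $\pm1/2$ lies between $u^2$ and $u^{1/2}$. The upper bound holds because the marginals are uniform. The lower bound is reverse hypercontractivity (Mossel et al., 2006), which gives measure at least $u^{1/(1-|\varrho|)}$ at correlation $\varrho$.

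A *cell* is specified by a label $j$ and a value vector $(f_1,\dots,f_n)$. It is the set $\{\xi:F_i(\xi,j)=f_i\text{ for all }i\}$, and its *height* is $\sum_if_i$. There are at most $\Lambda|J|$ cells and at most $\Lambda$ heights.

After all inputs but $(x_t,y_t)$ are fixed, a cell becomes a rectangle. Change the law of one pair at a time and apply Jensen's inequality. With $d=2^T$, every cell $Z$ satisfies
$$\mu(Z)^d\le\nu_\theta(Z)\le\mu(Z)^{1/d}. \tag{15}$$

Define $\alpha_0,\dots,\alpha_\Lambda$ by $\alpha_\Lambda=1/(64d)$ and $\alpha_{k+1}=3d^2\alpha_k$. By (7), there are at most $e^{\alpha_0N}$ cells when $N$ is large. The cells cover the space, so one has $\mu$-measure at least $e^{-\alpha_0N}$.

Let $M_k$ be the largest height of a cell with $\mu$-measure at least $e^{-\alpha_kN}$. The sequence $M_0,\dots,M_\Lambda$ is nondecreasing and takes at most $\Lambda$ values, so $M_k=M_{k+1}$ for some $k$. Take a cell $Z$ of height $M_k$ with $\mu(Z)\ge e^{-\alpha_kN}$, and let $j$ be its label. For each $\theta$:

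- By (15), $\nu_\theta(Z)\ge e^{-d\alpha_kN}\ge e^{-N/64}$.
- Every higher cell has $\mu$-measure below $e^{-\alpha_{k+1}N}$. By (15), their union has $\nu_\theta$-measure at most $e^{\alpha_0N-3d\alpha_kN}\le e^{-2d\alpha_kN}$.
- By Hoeffding's inequality, condition (5) for this $\theta$ fails with $\nu_\theta$-probability at most $Te^{-N/32}$.

For large $N$, some $\xi^\theta\in Z$ therefore satisfies (5) and lies in no higher cell. The label $j$ maximizes $F(\xi^\theta,\cdot)$ for both signs. ∎

## C. Proof of Proposition 1

For $f:\mathcal S\to\mathbb R$, let $L(f)$ be the largest change in $f$ caused by changing one coordinate. Couple the next states coordinate by coordinate. This shows that changing one pair $(s_j,a_j)$ changes $\mathbb Pf(s,a)$ by at most
$$\sum_i\mathbf C_{ij}\,L(f)\le\varepsilon L(f). \tag{16}$$
The Bellman equation gives $L(V^*)\le1+\gamma\varepsilon L(V^*)$, so $L(V^*)\le1/(1-\gamma\varepsilon)$.

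Put $\Delta_i(s_i,a_i)=\max_{a_i'}R_i(s_i,a_i')-R_i(s_i,a_i)\ge0$. Then
$$(V^*-V_1)(s)=\max_a\Big\{\gamma\mathbb PV^*(s,a)-\sum_i\Delta_i(s_i,a_i)\Big\}.$$
Start from a maximizer at $s$. If $s_j$ changes, replace $a_j$ by an action with $\Delta_j=0$ at the new state. By (16), the expression in braces falls by at most $\gamma\varepsilon L(V^*)$. By symmetry, $L(V^*-V_1)\le\gamma\varepsilon/(1-\gamma\varepsilon)$.

For $\tilde Q=R+\gamma\mathbb PV_1$, we have $Q^*-\tilde Q=\gamma\mathbb P(V^*-V_1)$. Applying (16) to each of the $n$ coordinates shows that this function has oscillation at most $n\gamma^2\varepsilon^2/(1-\gamma\varepsilon)$.

If $\pi$ is greedy for $\tilde Q$, the same quantity bounds $V^*(s)-Q^*(s,\pi(s))$ at every state. Summing these discounted losses along a trajectory of $\pi$ contributes the factor $1/(1-\gamma)$. ∎
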